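\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\mathbb D}
\newcommand{\T}{\mathcal T}
\newcommand{\Ch}{\mathit{Chase}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Forgets}{\mathit{Forgets}}
\newcommand{\Test}{\mathit{Test}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Clash}{\mathit{Clash}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{The Price of Finite Controllability --\\
Which Sizes Can Smallest Countermodels Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gogacz and Marcinkowski proved that Joinless Logic and Sticky Datalog$^\exists$
are finitely controllable: a union of conjunctive queries that is false in the
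chase is false in some finite model. We ask how small this model can be made.
For a fixed theory and a fixed union of conjunctive queries, let $s(N)$ be the
number of elements of a smallest countermodel, in the worst case over databases
with at most $N$ facts. For linear and guarded theories $s(N)=O(N)$.
We show that for joinless theories $s$ can be, up to an additive $O(N)$, any
nondecreasing polynomially bounded function $g$ for which $g(N)\le m$ is an NP
property of $N$ and $m$ written in unary. The growth exponents of $s$, for
joinless and for sticky theories alike, are exactly the reals $\alpha\geq 1$
that are upper limits of computable sequences of rationals. For each $d\ge2$, no
algorithm that is given a joinless theory and a union of conjunctive queries can
tell $s(N)=O(N)$ from $s(N)\geq N^d$.
\end{abstract}

\section{Introduction}

Suppose that a query $\Psi$ does not follow from a database $\dd$ and a set $\T$
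of tuple generating dependencies (TGDs). Then there is a \emph{countermodel}: a
structure that contains $\dd$, satisfies $\T$ and does not satisfy $\Psi$. The
chase is one, but it is usually infinite. For several classes of TGDs a finite
one is known to exist. This paper is about the size of the smallest one.

The following classes will play a role.

\head{Linear and Guarded Datalog$^\exists$.} A linear rule has a single atom in
its body. In a guarded rule, one atom of the body contains all the variables of
the body.

\head{Joinless Logic.} A body may have many atoms, but no variable occurs in it
twice. These rules add Cartesian products to inclusion dependencies.

\head{Sticky Datalog$^\exists$} \cite{CGP10}. We use the formulation of
\cite{GM17}. A theory is sticky if the argument positions of its predicates can
be divided into \emph{mortal} and \emph{immortal} ones so that, in each rule,
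every variable that is repeated in the body, or has an immortal occurrence in the
body, has an immortal occurrence in the head. A joinless theory is sticky, with
all positions mortal.

\medskip
The property we study, and its quantitative version, are these.

\head{Finite Controllability (FC).} A theory $\T$ is FC if a finite countermodel
exists for every database $\dd$ and every union of conjunctive queries (UCQ)
$\Psi$ such that $\Ch(\T,\dd)\not\models\Psi$.

\head{The size function.} Let $s_{\T,\Psi}(\dd)$ be the least number of elements
of a countermodel, and let $\|\dd\|$ be the number of facts of $\dd$. The
\emph{size function} of $\T,\Psi$ is
\[
s_{\T,\Psi}(N)=\max\{s_{\T,\Psi}(\dd)\;:\;\|\dd\|\le N,\ \Ch(\T,\dd)\not\models\Psi\},
\]
where $\max\emptyset=0$. As in the definition of FC, the database may use all the
predicates of $\T$ and $\Psi$. The \emph{degree} of $\T,\Psi$ is
\[
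\limsup_{N\to\infty}\frac{\log (N+s_{\T,\Psi}(N))}{\log N}.
\]

\head{Previous works.} Rosati \cite{R11} proved FC for inclusion dependencies.
B\'ar\'any, Gottlob and Otto \cite{BGO14} proved it for guarded rules, with
explicit bounds on the models. For these classes the size function is always
$O(N)$ (see Observation~\ref{guarded}).

The work closest to ours is that of Gogacz and Marcinkowski \cite{GM17}. They
prove FC for Joinless Logic, by constructing a sequence of finite quotients of
the chase, and derive FC for Sticky Datalog$^\exists$ from it. They state no
bound on the size of a countermodel. Later papers have moved the boundary of FC
from both sides. For example, Amendola, Leone and Manna \cite{ALM17} treat
sticky-join rules, and Ostropolski-Nalewaja and Thomazo \cite{OT26} show that
bounded treewidth does not imply FC. We know of no earlier description of the
size functions that can occur.

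\head{Our contribution.} One could hope to strengthen the theorems of
\cite{GM17} by finding countermodels of linear size, as for guarded rules.
Failing that, one could hope for a short list of possible growth rates, and for
an algorithm that finds the right one. We show that all of this is impossible.

Call a function $g:\mathbb N\to\mathbb N$ \emph{admissible} if it is
nondecreasing and polynomially bounded, and the set $\{(1^N,1^m): g(N)\le m\}$ is
in NP. Examples are $N\lceil\log_2(N+1)\rceil$, $N\log^*N$ and
$\lfloor N^{3/2}\rfloor$.

\begin{theorem}\label{spectrum}
For each admissible $g$ there are a joinless theory $\T$, a UCQ $\Psi$ and a
constant $c$ such that, for all $N\ge1$,
\[
g(N)\le s_{\T,\Psi}(N)\le g(N)+cN .
\]
\end{theorem}

\begin{theorem}\label{degrees}
For a real number $\alpha$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\alpha$ is the degree of a joinless theory and a UCQ;
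\item[(ii)] $\alpha$ is the degree of a sticky theory and a UCQ;
\item[(iii)] $\alpha\ge1$, and $\alpha$ is the upper limit of a computable
sequence of rationals.
\end{enumerate}
\end{theorem}

So $\sqrt2$ and $\pi$ are degrees. So is the uncomputable number
$1+\sum_{i\in H}2^{-i}$, where $H$ is the halting set. Moreover, the optimal size
cannot be found even roughly:

\begin{theorem}\label{hardness}
Let $d\geq2$ be an integer.
\begin{enumerate}
\item[(a)] No algorithm, given a joinless theory $\T$ and a UCQ $\Psi$,
distinguishes the case $s_{\T,\Psi}(N)=O(N)$ from the case that
$s_{\T,\Psi}(N)\ge N^d$ for all $N$.
\item[(b)] There are a fixed joinless theory $\T$, a UCQ $\Psi$ and a constant
$c$ for which it is NP-hard, given $\dd$ with $\Ch(\T,\dd)\not\models\Psi$, to
distinguish $s_{\T,\Psi}(\dd)\le c\|\dd\|$ from $s_{\T,\Psi}(\dd)\ge\|\dd\|^d$.
\end{enumerate}
\end{theorem}

The examples in these three theorems all come from one construction, which is our
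main technical result. It says that, below any polynomial bound fixed in advance,
the sizes of countermodels in Joinless Logic can imitate the sizes of models of an
arbitrary first order sentence.

Let $\tau\subseteq\sigma$ be signatures, let $\varphi$ be a first order sentence
over $\sigma$, and let $\dd$ be a database. By $m_\varphi(\dd)$ we denote the
least size of a finite model $A$ of $\varphi$ for which some map
$\dom(\dd)\to A$ preserves all the $\tau$-facts of $\dd$. If there is no such
model then $m_\varphi(\dd)=\infty$. For a binary predicate $E$, an
\emph{$E$-clique} is a set in which every two distinct elements $a,b$ satisfy
$E(a,b)$ or $E(b,a)$.

\begin{theorem}[Simulation]\label{simulation}
Let $\tau\subseteq\sigma$ and $\varphi$ be as above, let $E\in\tau$ be binary, let
$\Theta$ be a UCQ over $\tau$ with $\exists x\,E(x,x)$ among its disjuncts, and
let $d\ge1$ be an integer. One can compute a signature $\Sigma\supseteq\tau$, a
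joinless theory $\T$ and a UCQ $\Psi$ over $\Sigma$, and a constant $c$, such that
for every database $\dd$ over $\Sigma$:
\begin{enumerate}
\item[(i)] $\Ch(\T,\dd)\models\Psi$ if and only if $\dd\models\Psi$. If
$\dd\models\Theta$ then $\dd\models\Psi$, and the converse holds when $\dd$ has
only $\tau$-facts.
\item[(ii)] If $\dd\not\models\Psi$ and $\dd$ contains an $E$-clique of size
$n\ge2$, then
\[ s_{\T,\Psi}(\dd)\ge\min(m_\varphi(\dd),n^d). \]
\item[(iii)] If $\dd\not\models\Psi$, then
$s_{\T,\Psi}(\dd)\le m_\varphi(\dd)+c(\|\dd\|+1)$.
\end{enumerate}
\end{theorem}

By (i), query answering in our examples is trivial: each query is its own
rewriting.

To see that the examples leave little room for improvement we need an upper
bound. We prove the following auxiliary one, without trying to optimize the
exponent.

\begin{theorem}\label{polynomial}
Let $\T$ be a sticky theory whose predicates have arity at most $b$, and let
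$\Psi$ be a UCQ with at most $v$ variables in each disjunct, where $b,v\geq1$.
Then $s_{\T,\Psi}(N)=O(N^{b^v})$, and the set
$\{(1^N,1^m):s_{\T,\Psi}(N)\le m\}$ is in $\Pi^p_2$.
\end{theorem}

In particular, a sticky size function that is not admissible, and so is not
covered by Theorem~\ref{spectrum}, can exist only if $\mathrm{NP}\neq\mathrm{coNP}$.

\head{Borrowed ideas.} Encoding a choice by the message that is let through a
narrow channel is a device from hardness proofs in network coding \cite{RL04}.
Our Lemma~\ref{helly} is a relative of the Combinatorial Gap Theorem of Barto and
Kozik \cite{BK22}; see also \cite{GRS24}. It assumes more local consistency than
they do, and so has a much shorter proof. The proof of Theorem~\ref{polynomial}
combines the truncated Skolem terms of \cite{R11,BGO14}, the sticky rewriting of
\cite{CGP10}, and two devices of \cite{GM17}: the colors, and the ``second little
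trick''. Finite algebras that imitate term algebras were also built by Bova and
Mogavero \cite{BM17}. Finally, Theorems~\ref{spectrum} and~\ref{degrees} are
modeled on realization theorems for Dehn functions of groups \cite{SBR02} and for
growth invariants of subshifts \cite{M11}.

\head{Open problem: bounded arity.} Our theories depend on the function $g$,
their arities are large, and our queries are unions. We do not know whether
Theorem~\ref{spectrum} holds with a fixed bound on the arity, or with a single
conjunctive query.

\head{Outline of the paper.} Section~\ref{prelim} fixes the conventions. In
Section~\ref{consequences} we derive Theorems~\ref{spectrum}--\ref{hardness} from
Theorems~\ref{simulation} and~\ref{polynomial}. We also show there that, up to a
linear rescaling of $N$ and a linear additive term, sticky and joinless theories
have the same size functions. Sections~\ref{plan}--\ref{upper} prove
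Theorem~\ref{simulation}, and Section~\ref{stickybound} proves
Theorem~\ref{polynomial}.

\section{Preliminaries}\label{prelim}

Signatures are finite and relational, with predicates of positive arity.
Structures are nonempty, and $|M|$ is the number of elements of $M$. A
\emph{database} $\dd$ is a finite set of facts, and $\dom(\dd)$ is the set of
elements occurring in them. Over a fixed signature $|\dom(\dd)|=O(\|\dd\|)$.

We take the format of rules from \cite{GM17}. A \emph{theory} is a finite set of
\emph{Datalog rules} $\beta\Rightarrow P(\bar x)$ and \emph{TGDs}
$\beta\Rightarrow\exists z\,P(z,\bar x)$. Here $\beta$ is a conjunction of atoms
that contains all the variables of $\bar x$ and does not contain $z$. Rules and
queries have no constants, and queries are Boolean. The structure $\Ch(\T,\dd)$
results from applying the rules to $\dd$ exhaustively, with a fresh element for
each existential witness. It is a model of $\T$, and it maps homomorphically,
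fixing $\dom(\dd)$, to every model of $\T$ that contains $\dd$.

A sentence built from atoms and equalities by means of $\wedge,\vee,\exists$ can
be effectively turned into a UCQ: pass to disjunctive normal form and remove the
equalities by substitution. We treat such sentences as UCQs.

We use the following known results.
\begin{itemize}
\item For a sticky $\T$ and a UCQ $\Psi$ there is a UCQ $\Theta$, the
\emph{rewriting} of $\Psi$, such that for all $\dd$ we have
$\Ch(\T,\dd)\models\Psi$ if and only if $\dd\models\Theta$ \cite{CGP10}.
\item Each isomorphism-closed NP class of finite $\tau$-structures is the class
of $\tau$-reducts of the finite models of some first order sentence
(Fagin \cite{F74}).
\item It is undecidable whether a first order sentence has a finite model
(Trakhtenbrot \cite{T50}).
\item Each natural number is $\binom{n_1}2+\binom{n_2}2+\binom{n_3}2$ for some
$n_1,n_2,n_3\ge1$ (Gauss's theorem on triangular numbers).
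\end{itemize}

\head{A remark about cliques.} An $E$-clique of size $n$ can be written down with
$\binom n2$ facts, and the cliques that we put in databases always have this
form. For $N\ge1$, let $n(N)$ be the largest $n$ with $\binom n2\le N$. Then
$n(N)\geq 2$ and
\begin{equation}\label{cliquesize}
N+1\le\tbinom{n(N)+1}2\le n(N)^2 .
\end{equation}

The next observation is a routine consequence of \cite{BGO14}. It is included for
comparison only.

\begin{observation}\label{guarded}
If $\T$ is guarded and $\Psi$ is a UCQ then $s_{\T,\Psi}(N)=O(N)$.
\end{observation}

\begin{proof}
Let $v$ bound the arities and the number of variables in a disjunct of $\Psi$.
Suppose $\Ch(\T,\dd)\not\models\Psi$. Let $X$ be the set of elements of a fact of
$\dd$, or the empty set. Let $\dd_X$ consist of the facts of $\Ch(\T,\dd)$ with
all arguments in $X$, together with a separate new unary marker on each element
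of $X$. Up to isomorphism and renaming of markers there are boundedly many such
databases.

Apply FC to $\dd_X$ and to the union of all conjunctive queries with at most $v$
variables that are false in $\Ch(\T,\dd_X)$. We get a model $M_X\supseteq\dd_X$
of $\T$, of bounded size. Now erase the markers. Every substructure of $M_X$ with
at most $v$ elements maps to $\Ch(\T,\dd)$ by a homomorphism that fixes its
elements from $X$.

Take the union of the $M_X$, keeping their new elements distinct. A match of
$\Psi$ in the union would map, piece by piece, to $\Ch(\T,\dd)$, so there is
none. If the guard of a rule is matched in $M_X$, then a body atom matched in
another piece has all its arguments in $X$ and is a fact of the chase, so it lies
in $M_X$ too. Hence the union is a model of $\T$.
\end{proof}

\section{From simulation to size functions}\label{consequences}

Throughout this section we assume Theorems~\ref{simulation} and~\ref{polynomial}.

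\begin{proof}[Proof of Theorem~\ref{spectrum}]
The quantity $m_\varphi(\dd)$ cannot count the facts of $\dd$, since a
homomorphism may merge them. It can, however, see chromatic numbers.

Choose an integer $e\geq1$ with $g(N)\le(N+1)^e$ for all $N\ge1$. Let
$\tau=\{E_1,E_2,E_3\}$ consist of binary predicates, with $E=E_1$. Let
$\mathcal C$ be the class of finite $\tau$-structures $A$ for which there are
$n_1,n_2,n_3\in\{1,\dots,|A|\}$ such that each graph $E_i$ has a proper coloring
with $n_i$ colors and
\[
g\Bigl(\tbinom{n_1}2+\tbinom{n_2}2+\tbinom{n_3}2\Bigr)\le|A| .
\]
This class is in NP. Let $\varphi$ be a sentence given for it by Fagin's theorem.
Apply Theorem~\ref{simulation} with $\Theta=\bigvee_i\exists x\,E_i(x,x)$ and
$d=3e$.

For the upper bound, let $\|\dd\|\le N$ and $\dd\not\models\Psi$. Then no $E_i$
has a loop in $\dd$. Let $A$ consist of the $\tau$-facts of $\dd$, on a universe
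that contains $\dom(\dd)$ and has $\max(|\dom(\dd)|,g(N),1)$ elements. Let $n_i$
be the chromatic number of $E_i$ in $A$. In an optimal coloring every two color
classes are joined by an edge, so $\sum_i\binom{n_i}2\le N$. Since $g$ is
nondecreasing, $A\in\mathcal C$. So $m_\varphi(\dd)\le g(N)+O(N)$, and
Theorem~\ref{simulation}(iii) gives the bound.

For the lower bound, write $N=\sum_i\binom{n_i}2$ with $n_1\ge n_2\ge n_3\ge1$.
Then $n_1\geq2$ and $N+1\le 3\binom{n_1}2+1\le n_1^3$. Let $\dd$ be the disjoint
union of an $E_i$-clique of size $n_i$ for $i=1,2,3$. It has $N$ facts, and
$\Ch(\T,\dd)\not\models\Psi$ by Theorem~\ref{simulation}(i). If $\dd$ maps
homomorphically to some $A\in\mathcal C$, then $E_i$ needs at least $n_i$ colors
in $A$, so $|A|\ge g(N)$. Thus $m_\varphi(\dd)\ge g(N)$. Also
$n_1^d\ge(N+1)^e\ge g(N)$. By Theorem~\ref{simulation}(ii),
$s_{\T,\Psi}(\dd)\ge g(N)$.
\end{proof}

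\begin{proof}[Proof of Theorem~\ref{degrees}]
The implication (i)$\Rightarrow$(ii) is trivial.

For (ii)$\Rightarrow$(iii), Theorem~\ref{polynomial} shows that $s_{\T,\Psi}$ is
computable. So for $N\geq2$ we can compute a rational within $1/N$ of
$\log(N+s_{\T,\Psi}(N))/\log N$, and this ratio is at least $1$.

For (iii)$\Rightarrow$(i), let $\alpha=\limsup a_i$ and fix an integer
$e>\alpha$. Replace each $a_i$ by the nearest point of $[1,e]$. This does not
change the upper limit. Fix a machine that prints $a_1,a_2,\dots$ and finishes
printing $a_i$ at step $t_i$, where $0<t_1<t_2<\cdots$. Put
\[
g(N)=\max\bigl(\{N\}\cup\{2^{\lfloor a_it_i\rfloor}:2^{t_i}\le N\}\bigr).
\]
This function is nondecreasing and at most $N^e$. It is computed in polynomial
time by running the machine for $\log_2N$ steps. So it is admissible.

For $N=2^{t_i}$ we have $\log g(N)/\log N\ge a_i-1/t_i$. On the other hand, for
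each $\varepsilon>0$ all but finitely many $a_i$ are below $\alpha+\varepsilon$,
so $g(N)\le N^{\alpha+\varepsilon}$ for large $N$. Hence
$\limsup\log g(N)/\log N=\alpha$. As $g(N)\geq N$, the theory and query that
Theorem~\ref{spectrum} gives for $g$ have degree $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hardness}]
In both parts we use Theorem~\ref{simulation} with $\Theta=\exists x\,E(x,x)$ and
with $2d$ in place of $d$.

(a) Let $\tau=\{E\}$, and let $\varphi$ be any sentence that does not mention
$E$. If $\varphi$ has a finite model, interpret $E$ there as the full relation.
Then $m_\varphi$ is bounded, so $s_{\T,\Psi}(N)=O(N)$. If $\varphi$ has no finite
model then $m_\varphi=\infty$. By (\ref{cliquesize}), the $E$-clique of size
$n(N)$ then shows that $s_{\T,\Psi}(N)\ge n(N)^{2d}\ge N^d$. Now use
Trakhtenbrot's theorem.

(b) Let $\tau=\{E,H\}$ with $H$ binary. Let $\varphi$ say that there are at most
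three elements and that $H$ has no loop. Take a graph with $n$ edges, where $n$
can be assumed large. Let $\dd$ consist of one $H$-fact for each edge and of an
$E$-clique on $n$ further elements. Then $\|\dd\|\le n^2$ and
$\Ch(\T,\dd)\not\models\Psi$. If the graph is 3-colorable then
$m_\varphi(\dd)\le3$, so $s_{\T,\Psi}(\dd)=O(\|\dd\|)$. Otherwise
$m_\varphi(\dd)=\infty$, so $s_{\T,\Psi}(\dd)\ge n^{2d}\ge\|\dd\|^d$.
\end{proof}

We can also describe all the size functions, with no assumption from complexity
theory. Call two nondecreasing functions $f,g$ \emph{equivalent} if, for some
integer $c$ and all $N\ge1$, we have $f(N)\le g(cN)+cN$ and $g(N)\le f(cN)+cN$.
For $\tau\subseteq\sigma$, a sentence $\varphi$ over $\sigma$ and a UCQ $\Theta$
over $\tau$, put
\[
m_{\varphi,\Theta}(N)=\max\{m_\varphi(\dd):\dd\text{ is over }\tau,\
\|\dd\|\le N,\ \dd\not\models\Theta\}.
\]

\begin{theorem}\label{exact}
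Up to equivalence, the following classes coincide: the size functions of joinless
theories and UCQs, the size functions of sticky theories and UCQs, and the
polynomially bounded functions of the form $m_{\varphi,\Theta}$.
\end{theorem}

\begin{proof}
The first class is contained in the second.

Let $\T$ be sticky and let $\tau=\sigma$ be the signature of $\T$ and $\Psi$. Let
$\varphi=\bigwedge\T\wedge\neg\Psi$, and let $\Theta$ be the rewriting of $\Psi$.
For $\dd\not\models\Theta$ we have
\[
m_\varphi(\dd)\le s_{\T,\Psi}(\dd)\le m_\varphi(\dd)+|\dom(\dd)|.
\]
For the second inequality, extend a homomorphism from $\dd$ to a model $A$ of
$\varphi$ to a surjection $\dom(\dd)\sqcup A\to A$, and take the preimages of the
relations of $A$. The result contains $\dd$. It satisfies $\varphi$, because
$\varphi$ does not use equality. So $m_{\varphi,\Theta}$ is equivalent to
$s_{\T,\Psi}$, and it is polynomially bounded by Theorem~\ref{polynomial}.

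Finally, suppose $m_{\varphi,\Theta}(N)\le(N+1)^e$ for all $N\geq1$. Add a new
predicate $E$ to $\tau$ and $\sigma$, and add $\exists x\,E(x,x)$ to $\Theta$. As
$\varphi$ does not mention $E$, the value $m_\varphi(\dd)$ depends only on the
facts of $\dd$ over the old $\tau$. Apply Theorem~\ref{simulation} with $d=2e$.
Part (iii) gives $s_{\T,\Psi}(N)\le m_{\varphi,\Theta}(N)+O(N)$. Now take a
database that attains $m_{\varphi,\Theta}(N)$, if there is one, and add to it a
disjoint $E$-clique of size $n(N)$. Parts (i) and (ii), with (\ref{cliquesize}),
give $s_{\T,\Psi}(2N)\ge m_{\varphi,\Theta}(N)$.
\end{proof}

\section{The plan of the proof of Theorem~\ref{simulation}}\label{plan}

This section is informal, and no proof depends on it.

A theory cannot make a model choose between alternatives, but a bound on the size
can. Suppose that each pair $y_1,y_2$ from a clique of size $n$ needs a witness
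$z$. In a model with fewer than $n^2$ elements some witness serves two pairs. It
then \emph{forgets} $y_1$ or it forgets $y_2$. A conjunctive query can detect
either event, since distinct members of the clique are joined by $E$. A model of
linear size can choose which of the two coordinates its witnesses remember. We
want to use such choices to guess a model of $\varphi$. There are two obstacles.

The first is that the product of two models of $\T$ is again a model of $\T$. So a
model of quadratic size can remember both coordinates and avoid the choice. With
many coordinates and fewer than $n^d$ elements, we can only count on a typical
witness remembering fewer than $d$ of them. We get a short list of candidates
rather than one choice. Section~\ref{lists} shows that short lists are enough.

The second obstacle is the database. It may contain facts about our auxiliary
predicates, and so it may make the choices in advance, and make them badly. We
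therefore repeat the whole guess once for every tuple of coordinates, and call
such a tuple a \emph{session}. The query compares choices only within one session.
A database with $N$ facts can interfere with at most $N$ sessions, and a model
will be able to switch off a session at the cost of one element. Switching off
all the sessions will be too expensive.

\section{Preparing the sentence}\label{prepare}

Fix $\tau,\sigma,\varphi,\Theta$ and $d$ as in Theorem~\ref{simulation}.

\begin{lemma}\label{normalform}
After effectively enlarging $\sigma$ and changing $\varphi$, without changing the
function $m_\varphi$, we may assume that
\[
\varphi=\forall x_1\dots x_k\,\exists w_1\dots w_\ell\;\psi(\bar x,\bar w),
\]
where $\psi$ has neither quantifiers nor equality.
\end{lemma}

\begin{proof}
First pass to the relational Skolem normal form. Name each subformula of
$\varphi$ by a new predicate, with a dummy argument if needed. Write down the
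definition of each new predicate in terms of its immediate subformulas, and assert
the predicate of $\varphi$. The conjunction of these sentences is equivalent to a
$\forall^*\exists^*$ sentence. The reducts of its models are exactly the models
of $\varphi$.

Then replace equality by a new binary predicate, and add the universal axioms
saying that it is a congruence. Each model of the previous sentence expands to a
model of the new one. Each model of the new one has a quotient that satisfies the
previous one. The quotient is no larger, and the quotient map preserves
$\tau$-facts.
\end{proof}

Let $a$ be the largest arity in $\sigma$, and let $r=\max(da,\,k+\ell)$.

\begin{definition}
A \emph{diagram} is a $\sigma$-structure with universe $\{1,\dots,r\}$. The set
of all diagrams is denoted by $\Delta$. For a tuple $\bar u=(u_1,\dots,u_r)$ and a
tuple of indices $\bar\imath=(i_1,\dots,i_j)$ we write
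$\bar u[\bar\imath]=(u_{i_1},\dots,u_{i_j})$. If $\bar u$ lies in a
$\sigma$-structure $S$, then $S[\bar u]$ is the diagram in which $R(\bar\imath)$
holds if and only if $S\models R(\bar u[\bar\imath])$.
\end{definition}

Since $\psi$ has neither quantifiers nor equality,
\begin{equation}\label{transfer}
S[\bar u]\models\psi(1,\dots,k+\ell)\quad\text{if and only if}\quad
S\models\psi(u_1,\dots,u_{k+\ell}).
\end{equation}
Put
\[
q=\sum_{R\in\sigma}r^{\mathrm{arity}(R)},\qquad p=|\Delta|=2^q,\qquad K=2^{qd}.
\]
Note that $p>q\ge r\ge d$.

\section{Short lists are enough}\label{lists}

Consider a finite set of Boolean variables. A \emph{constraint} consists of a set
of variables, called its \emph{scope}, and a set of \emph{allowed} assignments to
the scope. The next lemma holds for all integers $q,d\geq1$.

\begin{lemma}[Short Lists]\label{helly}
Consider a system of constraints with scopes of size at most $q$. Suppose that:
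\begin{enumerate}
\item[(a)] each set of at most $d$ variables lies in the scope of a constraint
that allows at most $d$ assignments;
\item[(b)] each family of at most $2^{qd}$ constraints has a common solution.
\end{enumerate}
Then the whole system has a solution.
\end{lemma}

\begin{proof}
Call a partial assignment \emph{$j$-robust} if, for each family of at most $j$
constraints, it extends to a solution of that family. Robustness is preserved by
restricting the assignment and by decreasing $j$. We need two more facts.
\begin{enumerate}
\item[(R1)] A $2j$-robust assignment to a set $B$ has, for each variable $x$, a
$j$-robust extension to $B\cup\{x\}$. Otherwise each of its at most two extensions
is refuted by some $j$ constraints, and these at most $2j$ constraints refute the
assignment itself.
\item[(R2)] A set of at most $d$ variables has at most $d$ assignments that are
$1$-robust. This follows from (a).
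\end{enumerate}

Let $j_i=2^{q(d-i)}$ for $0\le i\le d$. Take the largest $i$ for which some set $B$
of at most $i$ variables has at least $i+1$ assignments that are $j_i$-robust. By
(b), $i=0$ has this property, with $B=\emptyset$. By (R2), $i=d$ does not. So $i$
exists and $i<d$. Fix such a set $B$, and a $j_i$-robust assignment $\eta$ to $B$.

Let $x\notin B$. By (R1), each $j_i$-robust assignment to $B$ has a
$j_{i+1}$-robust extension to $B\cup\{x\}$. If $\eta$ had two, then $B\cup\{x\}$
would have at least $i+2$ assignments that are $j_{i+1}$-robust, against the
choice of $i$. So $\eta$ has exactly one. Let $\eta^*(x)$ be its value at $x$, and
let $\eta^*$ agree with $\eta$ on $B$.

We claim that $\eta^*$ is a solution. Take a constraint with scope $Y$. Applying
(R1) at most $q$ times, extend $\eta$ to a $j_{i+1}$-robust assignment $\eta'$ to
$B\cup Y$. As $j_{i+1}\ge1$, the assignment $\eta'$ satisfies the constraint. For
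each $x\in Y\setminus B$, the restriction of $\eta'$ to $B\cup\{x\}$ is a
$j_{i+1}$-robust extension of $\eta$, so $\eta'(x)=\eta^*(x)$. Hence $\eta^*$
agrees with $\eta'$ on $Y$.
\end{proof}

\section{The theory and the query}\label{construction}

From now on $\bar y=(y_\delta)_{\delta\in\Delta}$ is a tuple of length $p$,
indexed by diagrams. The tuple $\bar u$ has length $r$, and $\bar x$ has length
$k$. The signature $\Sigma$ consists of $\tau$ and of new predicates
$U,G,F_1,\dots,F_\ell$, where $U$ is unary. We write $U(\bar t)$ for
$\bigwedge_iU(t_i)$.

\subsection{The theory}

The theory $\T$ has the following rules. In each body all the variables are
distinct, so $\T$ is joinless.
\begin{align*}
R(t_1,\dots,t_j)&\Rightarrow U(t_i) &&(R\in\tau,\ i\le j)\\
U(\bar y)\wedge U(\bar u)&\Rightarrow\exists z\;G(z,\bar y,\bar u)\\
U(\bar y)\wedge U(\bar x)&\Rightarrow\exists w\;F_i(w,\bar y,\bar x)&&(i\le\ell)\\
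F_i(w,\bar y,\bar x)&\Rightarrow U(w)&&(i\le\ell)
\end{align*}
The tuple $\bar y$ in a $G$-fact or an $F_i$-fact is its \emph{session}. The
predicates $F_i$ supply witnesses for the existential quantifiers of $\varphi$.
The element $z$ of a fact $G(z,\bar y,\bar u)$ proposes $\delta$ as the diagram of
$\bar u$ by remembering $y_\delta$.

\subsection{The query}

For $\delta\in\Delta$ define
\begin{align*}
\Forgets_\delta(z)&\;=\;\exists\bar y\,\bar u\,\bar y'\,\bar u'\;
\bigl(G(z,\bar y,\bar u)\wedge G(z,\bar y',\bar u')\wedge E(y_\delta,y'_\delta)\bigr),\\
\Test(z,\bar y,\bar u)&\;=\;G(z,\bar y,\bar u)\wedge\bigvee_{\delta\in\Delta}\Forgets_\delta(z).
\end{align*}
We say that $z$ \emph{remembers} $\delta$ if $\Forgets_\delta(z)$ is false. A fact
$G(z,\bar y,\bar u)$ that satisfies $\Test$ is called a \emph{test}.

The formula $\Out_\delta(z,\bar y,\bar u)$ lists the reasons for rejecting
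$\delta$ as the diagram of $\bar u$. It is the disjunction of:
\begin{enumerate}
\item[(O1)] $\Forgets_\delta(z)$;
\item[(O2)] the atom $R(u_1,\dots,u_j)$, for each $R\in\tau$, of arity $j$, such
that $\delta\not\models R(1,\dots,j)$;
\item[(O3)] the conjunction $\bigwedge_{i\le\ell}F_i(u_{k+i},\bar y,u_1,\dots,u_k)$,
included if and only if $\delta\not\models\psi(1,\dots,k+\ell)$.
\end{enumerate}

For $\bar\delta=(\delta_1,\dots,\delta_K)\in\Delta^K$, let
$\Clash_{\bar\delta}(\bar u^1,\dots,\bar u^K)$ be the disjunction of the
equalities of tuples $\bar u^{t}[\bar\imath]=\bar u^{t'}[\bar\jmath]$, taken over
all $t,t'\le K$, $R\in\sigma$ and $\bar\imath,\bar\jmath$ such that
$\delta_t\models R(\bar\imath)$ and $\delta_{t'}\not\models R(\bar\jmath)$. The
case $t=t'$ is included.

Our query is $\Psi=\Theta\vee\Psi_0$, where $\Psi_0$ is the existential closure of
\[
\bigwedge_{t\le K}\Test(z^t,\bar y,\bar u^t)\ \wedge
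\bigwedge_{\bar\delta\in\Delta^K}\Bigl(\Clash_{\bar\delta}(\bar u^1,\dots,\bar u^K)\vee
\bigvee_{t\le K}\Out_{\delta_t}(z^t,\bar y,\bar u^t)\Bigr).
\]
Negation was used only to decide which disjuncts to include. So $\Psi$ is a UCQ,
and both $\T$ and $\Psi$ are computable from the input.

\subsection{What the query means}

\begin{definition}
Let $M$ be a $\Sigma$-structure. A \emph{guess} is any $\sigma$-structure $S$ with
the same universe as $M$. It \emph{passes} a test $G(z,\bar y,\bar u)$ of $M$ if
$M\not\models\Out_\delta(z,\bar y,\bar u)$ for $\delta=S[\bar u]$.
\end{definition}

\begin{lemma}\label{meaning}
$M\not\models\Psi_0$ if and only if every family of at most $K$ tests of $M$ with
a common session is passed by a single guess.
\end{lemma}

\begin{proof}
The formula $\Clash_{\bar\delta}(\bar u^1,\dots,\bar u^K)$ is false exactly when
no fact is required by the diagrams to be both true and false. This happens
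exactly when some guess $S$ has $S[\bar u^t]=\delta_t$ for all $t$. So the second
conjunct of $\Psi_0$ says that no guess passes all the $K$ tests. The tests need
not be distinct, which accounts for smaller families.
\end{proof}

Call a structure $M\supseteq\dd$ a \emph{fresh extension} of $\dd$ if it has the
same $\tau$-facts as $\dd$, and each $G$-fact or $F_i$-fact of $M$ that is not in
$\dd$ has its first argument outside $\dom(\dd)$.

\begin{lemma}\label{old}
Let $M$ be a fresh extension of $\dd$, and let $\dd\not\models\Psi$. Then
$M\not\models\Theta$. Moreover, every family of at most $K$ tests of $M$ that have
a common session and are facts of $\dd$ is passed by a single guess.
\end{lemma}

\begin{proof}
The first claim holds because $\Theta$ is over $\tau$. For arguments from
$\dom(\dd)$, the formulas $\Forgets_\delta$, $\Test$ and $\Out_\delta$ depend only
on $\tau$-facts and on those $G$-facts and $F_i$-facts whose first argument is in
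$\dom(\dd)$. So they have the same truth values in $M$ and in $\dd$. Apply
Lemma~\ref{meaning} to $\dd$, and extend the guess to $M$ in any way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{simulation}(i)]
If $\dd\models\Psi$ then clearly $\Ch(\T,\dd)\models\Psi$. Suppose
$\dd\not\models\Psi$. The chase is a fresh extension of $\dd$. Each of its new
elements is the first argument of at most one $G$-fact. Since $E$ has no loop,
such an element forgets nothing. So all the tests of the chase are facts of $\dd$,
and Lemmas~\ref{meaning} and~\ref{old} give $\Ch(\T,\dd)\not\models\Psi$.

The remaining claims hold because $\Psi=\Theta\vee\Psi_0$ and $\Psi_0$ requires a
$G$-fact.
\end{proof}

\section{A small countermodel contains a model of $\varphi$}\label{lower}

In this section we prove Theorem~\ref{simulation}(ii). Let $C$ be an $E$-clique of
size $n\geq2$ in $\dd$, and let $M$ be a countermodel with $|M|<n^d$. We have to
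show that $m_\varphi(\dd)\le|M|$. Let $V$ be the set of elements that satisfy $U$
in $M$. By the first rules of $\T$, it contains all the arguments of $\tau$-facts.
In particular $C\subseteq V$.

\begin{lemma}\label{goodsession}
There is a session $\bar y\in C^p$ such that, in every fact $G(z,\bar y,\bar u)$
of $M$, the element $z$ remembers fewer than $d$ diagrams.
\end{lemma}

\begin{proof}
Suppose that $z$ remembers $\delta$, and that $z$ is the first argument of
$G$-facts with sessions $\bar y,\bar y'\in C^p$. Then neither
$E(y_\delta,y'_\delta)$ nor $E(y'_\delta,y_\delta)$ holds. As $C$ is a clique,
$y_\delta=y'_\delta$.

So an element that remembers at least $d$ diagrams is the first argument of
$G$-facts in at most $n^{p-d}$ sessions from $C^p$. There are fewer than $n^d$
such elements, and $n^p$ sessions.
\end{proof}

Fix this session $\bar y$. For each $\bar u\in V^r$ choose a fact
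$G(z_{\bar u},\bar y,\bar u)$ of $M$. One exists because $M\models\T$. It is a
test, because $z_{\bar u}$ remembers fewer than $d<p$ diagrams.

Take one Boolean variable for each expression $R(\bar a)$, where $R\in\sigma$ and
$\bar a$ is a tuple from $V$. An assignment to these variables is the same thing
as a $\sigma$-structure with universe $V$. For each $\bar u\in V^r$ impose the
constraint that the test $G(z_{\bar u},\bar y,\bar u)$ is passed. Its scope
consists of the variables $R(\bar u[\bar\imath])$, of which there are at most $q$.

We check the hypotheses of Lemma~\ref{helly}. Distinct assignments to the scope
give distinct diagrams of $\bar u$. By (O1), the diagram of an allowed assignment
is remembered by $z_{\bar u}$. So each constraint allows fewer than $d$
assignments. A set of at most $d$ variables mentions at most $da\le r$ elements,
so it lies in some scope. This gives (a). Since $M\not\models\Psi_0$,
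Lemma~\ref{meaning} gives (b).

Hence there is a $\sigma$-structure $A$ with universe $V$ that satisfies all the
constraints.

\begin{lemma}
All the $\tau$-facts of $\dd$ hold in $A$, and $A\models\varphi$.
\end{lemma}

\begin{proof}
Let $R(a_1,\dots,a_j)$ be a $\tau$-fact of $\dd$. Extend $(a_1,\dots,a_j)$ to a
tuple $\bar u\in V^r$. The atom $R(u_1,\dots,u_j)$ is true in $M$, so it is not a
disjunct of $\Out_{A[\bar u]}$. By (O2), $A[\bar u]\models R(1,\dots,j)$. That is,
$A\models R(a_1,\dots,a_j)$.

Let $\bar x\in V^k$. Since $M\models\T$, there are $w_1,\dots,w_\ell\in V$ with
$M\models F_i(w_i,\bar y,\bar x)$ for all $i$. Extend $(\bar x,\bar w)$ to a tuple
$\bar u\in V^r$. The conjunction in (O3) is true in $M$, so it is not a disjunct
of $\Out_{A[\bar u]}$. Thus $A[\bar u]\models\psi(1,\dots,k+\ell)$, and
$A\models\psi(\bar x,\bar w)$ by (\ref{transfer}).
\end{proof}

Map $\dom(\dd)$ to $A$ by the identity on $V\cap\dom(\dd)$, and arbitrarily
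elsewhere. This shows $m_\varphi(\dd)\le|V|\le|M|$, and proves
Theorem~\ref{simulation}(ii).

\section{A model of $\varphi$ gives a small countermodel}\label{upper}

In this section we prove Theorem~\ref{simulation}(iii). Let $\dd$ be any database
over $\Sigma$ with $\dd\not\models\Psi$. We may assume that $m_\varphi(\dd)$ is
finite. Let $A\models\varphi$ have $m_\varphi(\dd)$ elements, and let
$h:\dom(\dd)\to A$ preserve the $\tau$-facts. Choose functions
$f_1,\dots,f_\ell:A^k\to A$ such that
$A\models\psi(\bar x,f_1(\bar x),\dots,f_\ell(\bar x))$ for all $\bar x\in A^k$.

Call a session \emph{used} if it is the session of a $G$-fact or an $F_i$-fact of
$\dd$. There are at most $\|\dd\|$ used sessions. The universe of our countermodel
$M$ is the disjoint union
\[
\dom(\dd)\ \sqcup\ A\ \sqcup\ \bigl(\Delta\times(\dom(\dd)\sqcup\{*\})\bigr)\ \sqcup\
\{o_{\bar y}:\bar y\text{ is used}\}.
\]
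It has at most $|A|+c(\|\dd\|+1)$ elements, where $c$ depends only on $p$ and on
the arities in $\Sigma$.

Extend $h$ to a map from $M$ to $A$ that is the identity on $A$. Let $S$ be the
guess in which $R(\bar t)$ holds if and only if $A\models R(h(\bar t))$. For an
element $y$ of $M$, put $\hat y=y$ if $y\in\dom(\dd)$, and $\hat y=*$ otherwise.

The facts of $M$ are those of $\dd$, the facts $U(t)$ for all elements $t$, and
the following ones, for all $\bar y\in M^p$, $\bar u\in M^r$, $\bar x\in M^k$ and
$i\le\ell$:
\begin{itemize}
\item if $\bar y$ is used, $G(o_{\bar y},\bar y,\bar u)$ and
$F_i(o_{\bar y},\bar y,\bar x)$;
\item if $\bar y$ is not used, $G((\delta,\hat y_\delta),\bar y,\bar u)$ for
$\delta=S[\bar u]$, and $F_i(f_i(h(\bar x)),\bar y,\bar x)$.
\end{itemize}
The relations of $A$ are not copied into $M$. Clearly $M\models\T$, and $M$ is a
fresh extension of $\dd$. So $M\not\models\Theta$, and in particular $E$ has no
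loop in $M$. It remains to check the condition of Lemma~\ref{meaning} in each
session.

\begin{lemma}
In a used session, every family of at most $K$ tests is passed by a single guess.
\end{lemma}

\begin{proof}
Let $\bar y$ be used. All the $G$-facts with first argument $o_{\bar y}$ have the
session $\bar y$. Since $E$ has no loop, $o_{\bar y}$ forgets nothing. So every
test with session $\bar y$ is a fact of $\dd$, and Lemma~\ref{old} applies.
\end{proof}

\begin{lemma}
In a session that is not used, the guess $S$ passes all the tests.
\end{lemma}

\begin{proof}
Such a test has the form $G(z,\bar y,\bar u)$ with $z=(\delta,\hat y_\delta)$ and
$\delta=S[\bar u]$. We show that all the disjuncts of
$\Out_\delta(z,\bar y,\bar u)$ are false.

(O1) Each $G$-fact with first argument $z$ has a session $\bar y'$ with
$\hat y'_\delta=\hat y_\delta$. So the $\delta$-coordinates of two such sessions
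are either equal or both outside $\dom(\dd)$. In neither case are they joined
by~$E$.

(O2) If $R\in\tau$ and $M\models R(u_1,\dots,u_j)$, then this is a fact of $\dd$.
It is preserved by $h$, so it holds in $S$. Hence $\delta\models R(1,\dots,j)$,
and the atom is not a disjunct of $\Out_\delta$.

(O3) Suppose $M\models F_i(u_{k+i},\bar y,u_1,\dots,u_k)$ for all $i$. Since
$\bar y$ is not used, $u_{k+i}=f_i(h(u_1),\dots,h(u_k))$. This is an element of
$A$, so $h$ fixes it. Therefore $A\models\psi(h(u_1),\dots,h(u_{k+\ell}))$. As
$\delta=A[h(\bar u)]$, we get $\delta\models\psi(1,\dots,k+\ell)$ from
(\ref{transfer}). So the conjunction is not a disjunct of $\Out_\delta$.
\end{proof}

By Lemma~\ref{meaning}, $M\not\models\Psi_0$. So $M$ is a countermodel, and
Theorem~\ref{simulation} is proved.

\section{Polynomial countermodels for sticky theories}\label{stickybound}

It remains to prove Theorem~\ref{polynomial}. This section does not depend on
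Sections~\ref{consequences}--\ref{upper}. Let $\T,\Psi,b,v$ be as in that theorem,
and let $\dd$ be a database. We build finite models $M_0,\dots,M_v$, and show that
if $\Psi$ is true in $M_v$ then it is true in the chase.

\subsection{The models}

Give each TGD $\beta\Rightarrow\exists z\,P(z,\bar x)$ of $\T$ its own function
symbol $f$, whose arity is the length of $\bar x$. We define finite algebras
$B_0,\dots,B_v$ for these symbols, each containing $\dom(\dd)$.

Take an ordered set of $1+b+\dots+b^v$ colors. The elements of $B_0$ are those of
$\dom(\dd)$, and all the tuples $(C_0,\dots,C_{v-1})$ of sets of colors with
$|C_i|\le b^i$. Write $C_i(t)$ for the $i$-th set of an element $t$, and put
$C_i(t)=\emptyset$ for $t\in\dom(\dd)$. The value $f(t_1,\dots,t_m)$ is the tuple
with $C_{i+1}=\bigcup_jC_i(t_j)$ for $i<v-1$, and with $C_0=\{\gamma\}$, where
$\gamma$ is the least color that lies in no $C_i(t_j)$. There is such a color,
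since at most $b+\dots+b^v$ colors are excluded.

The elements of $B_{j+1}$ are those of $\dom(\dd)$, and all the formal expressions
$\langle f,\bar t\rangle$, where $\bar t$ is a tuple of arguments for $f$ from
$B_j$. Let $\pi:B_{j+1}\to B_j$ fix $\dom(\dd)$ and send $\langle f,\bar t\rangle$
to the value of $f(\bar t)$ in $B_j$. The operations of $B_{j+1}$ are given by
$f(\bar t)=\langle f,\pi(\bar t)\rangle$. This makes $\pi$ a homomorphism of
algebras.

Write $t\to t'$ if $t'$ is the value of an operation on a tuple that contains $t$.

\begin{lemma}\label{algebras}
\begin{enumerate}
\item[(a)] No operation of $B_j$ takes a value in $\dom(\dd)$.
\item[(b)] If $f(\bar t)=f'(\bar t')$ in $B_{j+1}$, then $f=f'$ and
$\pi(\bar t)=\pi(\bar t')$.
\item[(c)] In $B_j$ there is no walk $t_0\to t_1\to\dots\to t_m=t_0$ with
$1\le m\le v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claims (a) and (b) are immediate. Since $\pi$ is a homomorphism, it is enough to
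prove (c) for $B_0$. In such a walk $t_0=t_m$ is a value of an operation, so
$C_0(t_0)=\{\gamma\}$ for some color $\gamma$. By induction $\gamma\in C_i(t_i)$
for all $i<m$. As $t_{m-1}\to t_m$, we get $\gamma\notin C_0(t_m)$, a
contradiction.
\end{proof}

Let $M_j$ be the structure with universe $B_j$ obtained by closing $\dd$ under the
rules of $\T$, where a TGD with symbol $f$ always adds the fact
$P(f(\bar t),\bar t)$. Then $M_j\models\T$. Each fact of $M_j$ has a finite
derivation tree. Each node of this tree is justified either as a fact of $\dd$ or
by a rule applied to its children. The map $\pi$ turns derivations in $M_{j+1}$
into derivations in $M_j$ that use the same rules.

\subsection{Moving a query to the chase}

\begin{definition}
A \emph{$j$-query} is a finite conjunction of atoms in which at most $j$ variables
are declared \emph{special}, and every other variable occurs just once, in a
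mortal position.
\end{definition}

Consider a $j$-query $\chi$, a match $h$ of $\chi$ in some $M_i$, and a chosen
derivation of the image of each atom. The \emph{weight} of this choice is the
total number of nodes in the derivations. An atom of $\chi$ is a \emph{birth atom}
if its derivation ends with a TGD. Its first variable is then called its
\emph{newborn}. An atom is \emph{unfoldable} if its derivation ends with a Datalog
rule, or if it is a birth atom whose newborn occurs only once in $\chi$.

\begin{lemma}\label{unfold}
If $\chi$ has an unfoldable atom, then there is a $j$-query $\chi'$ that has a
match in $M_i$ with derivations of smaller weight, and that implies $\chi$ in all
models of $\T$. If the atom is a birth atom with a special newborn, then $\chi'$
can be taken to be a $(j-1)$-query.
\end{lemma}

\begin{proof}
Let $Q$ be the atom. Take the last rule of its derivation, with variables renamed
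apart from those of $\chi$. For each position of $Q$, except the existential one
if the rule is a TGD, identify the variable of $Q$ with the variable of the head
in that position. Replace $Q$ by the body of the rule, and call the result
$\chi'$. Its variables are classes of identified variables.

The match $h$ and the valuation used in the last step of the derivation agree on
identified variables. Together they give a match of $\chi'$ of smaller weight.
Given a match of $\chi'$ in a model of $\T$, the rule supplies a fact matching
$Q$. In the case of a TGD we can send the newborn to the existential witness,
since it has no other occurrence. So $\chi'$ implies $\chi$.

Declare a class special if it contains a special variable. This does not increase
the number of special variables, and the newborn, if there was one, has
disappeared. A class that is not special is of one of three kinds.
\begin{itemize}
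\item It is a single variable of $\chi$ that is not in $Q$. Its one occurrence is
unchanged.
\item It is a single variable of the body that is not in the head. By stickiness
it occurs once in the body, in a mortal position.
\item It contains variables of $Q$. Each of them occurs only once in $\chi$, so
the class contains exactly one variable $x$ of the head. All the positions of $x$
in the head hold non-special variables in $Q$, so they are mortal. By stickiness
$x$ occurs once in the body, in a mortal position. This is the only occurrence of
the class in $\chi'$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lift}
For $j\le v$, each $j$-query that is true in $M_j$ is true in $\Ch(\T,\dd)$.
\end{lemma}

\begin{proof}
We use induction on $j$ and, for fixed $j$, on the weight. Let $h$ be a match of
$\chi$ in $M_j$, with chosen derivations. If some atom is unfoldable, apply
Lemma~\ref{unfold} and the induction hypothesis.

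Otherwise each atom is justified as a fact of $\dd$, or is a birth atom whose
newborn is repeated in $\chi$ and hence special. If there are no birth atoms then
$\dd\models\chi$, and we are done. So suppose that there are some. Then $j\ge1$,
and there are at most $j\le v$ newborns.

Some newborn $x$ occurs in no birth atom in a position other than the first.
Indeed, otherwise for each newborn $x$ there would be a newborn $x'$ with
$h(x)\to h(x')$, against Lemma~\ref{algebras}(c). By Lemma~\ref{algebras}(a), $x$
does not occur in the atoms justified as facts of $\dd$ either. So $x$ occurs only
as the newborn of some birth atoms $Q_1,\dots,Q_m$. By Lemma~\ref{algebras}(b)
their derivations end with the same TGD, and
$\pi(h(Q_1))=\dots=\pi(h(Q_m))$.

Identify the variables of $Q_1,\dots,Q_m$ position by position, throughout $\chi$,
and keep one copy of the resulting atom. Declare a class special if it contains a
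special variable. A non-special class that meets these atoms consists of the $m$
variables in a single position, so it now occurs once, in a mortal position. We
have obtained a $j$-query that implies $\chi$, and $\pi\circ h$ is a match of it
in $M_{j-1}$.

Use the images under $\pi$ of the old derivations. The merged atom is then a birth
atom whose newborn $x$ is special and occurs only once. Lemma~\ref{unfold} gives a
$(j-1)$-query that is true in $M_{j-1}$ and implies $\chi$ in all models of $\T$.
By the induction hypothesis it is true in the chase, and so is $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{polynomial}]
Each disjunct of $\Psi$ is a $v$-query, with all its variables special. So if
$\Ch(\T,\dd)\not\models\Psi$ then $M_v$ is a countermodel, by Lemma~\ref{lift}. We
have $|B_0|=|\dom(\dd)|+O(1)$ and $|B_{j+1}|\le|\dom(\dd)|+|\T|\cdot|B_j|^b$, where
$|\T|$ is the number of rules. Hence $|M_v|=O(N^{b^v})$ when $\|\dd\|\le N$.

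Let $\Theta$ be the rewriting of $\Psi$. Then $s_{\T,\Psi}(N)\le m$ holds if and
only if, for every database $\dd$ with $\|\dd\|\le N$ and $\dd\not\models\Theta$,
there is a structure with at most $m$ elements that contains $\dd$ and satisfies
$\T$ and $\neg\Psi$. The signature and the sentences are fixed. So both quantified
objects have size polynomial in $N+m$, and the conditions on them can be checked
in polynomial time. This is a $\Pi^p_2$ definition.
\end{proof}

\begin{thebibliography}{BGO14}

\bibitem[ALM17]{ALM17} G.~Amendola, N.~Leone, M.~Manna.
Finite model reasoning over existential rules.
\emph{Theory and Practice of Logic Programming} 17, 2017. arXiv:1707.01870.

\bibitem[BGO14]{BGO14} V.~B\'ar\'any, G.~Gottlob, M.~Otto.
Querying the guarded fragment.
\emph{Logical Methods in Computer Science} 10(2), 2014.

\bibitem[BK22]{BK22} L.~Barto, M.~Kozik.
Combinatorial gap theorem and reductions between promise CSPs.
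In \emph{SODA}, 2022. arXiv:2107.09423.

\bibitem[BM17]{BM17} S.~Bova, F.~Mogavero.
Herbrand property, finite quasi-Herbrand models, and a Chandra--Merlin theorem for
quantified conjunctive queries. In \emph{LICS}, 2017.

\bibitem[CGP10]{CGP10} A.~Cal\`{\i}, G.~Gottlob, A.~Pieris.
Advanced processing for ontological queries. \emph{PVLDB} 3(1), 2010.

\bibitem[F74]{F74} R.~Fagin.
Generalized first-order spectra and polynomial-time recognizable sets.
In \emph{Complexity of Computation}, SIAM--AMS Proceedings 7, 1974.

\bibitem[GM17]{GM17} T.~Gogacz, J.~Marcinkowski.
Converging to the chase -- a tool for finite controllability.
\emph{Journal of Computer and System Sciences} 83(1):180--206, 2017.
arXiv:1204.3432.

\bibitem[GRS24]{GRS24} V.~Guruswami, X.~Ren, S.~Sandeep.
Baby PIH: parameterized inapproximability of Min CSP.
In \emph{CCC}, 2024. arXiv:2310.16344.

\bibitem[M11]{M11} T.~Meyerovitch.
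Growth-type invariants for $\mathbb Z^d$ subshifts of finite type and arithmetical
classes of real numbers. \emph{Inventiones Mathematicae} 184, 2011.

\bibitem[OT26]{OT26} P.~Ostropolski-Nalewaja, M.~Thomazo.
Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461, 2026.

\bibitem[R11]{R11} R.~Rosati.
On the finite controllability of conjunctive query answering in databases under
open-world assumption.
\emph{Journal of Computer and System Sciences} 77(3):572--594, 2011.

\bibitem[RL04]{RL04} A.~Rasala Lehman, E.~Lehman.
Complexity classification of network information flow problems.
In \emph{SODA}, 2004.

\bibitem[SBR02]{SBR02} M.~Sapir, J.-C.~Birget, E.~Rips.
Isoperimetric and isodiametric functions of groups.
\emph{Annals of Mathematics} 156, 2002.

\bibitem[T50]{T50} B.~Trakhtenbrot.
The impossibility of an algorithm for the decidability problem on finite classes.
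\emph{Doklady Akademii Nauk SSSR} 70, 1950.

\end{thebibliography}

\end{document}
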